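\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Skew}{\operatorname{Skew}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inp}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\title{Feedback Gradient Descent Revisited:\\ A Short and Direct Proof of Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback Gradient Descent (FGD) trains networks with orthogonal weights by discretizing a dynamical system that attracts nearby states to the tangent bundle of the Stiefel manifold.
Its main theorem, due to Bu and Chang, says that the attraction is exponential.
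Their proof goes through three lemmas and an auxiliary $2n\times 2n$ matrix.
We obtain the same Lyapunov identity from \textit{two applications of the product rule}.
One energy estimate then shows that the trajectories exist for all time and converge in Euclidean distance, two points that the original argument leaves implicit.
The proof covers the full range of parameters and initial states in the theorem.
\end{abstract}

\section*{Introduction}
Keeping a weight matrix $\theta$ orthogonal during training is expensive if every step requires a retraction.
FGD \citep{bu2022} avoids retractions by letting $\theta$ and its momentum $\phi$ move in Euclidean space, while a feedback term corrects violations of the constraints $\theta^T\theta=I$ and $\Sym(\theta^T\phi)=0$.
The method rests on a stability theorem for the underlying continuous-time system.

Bu and Chang prove this theorem with a function $V$ that sums the squared violations.
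They compute $\nabla V$, introduce a $2n\times 2n$ block matrix $L(\theta,\phi)$, and factor the feedback as $-\alpha L\nabla V$.
Three lemmas then locate the critical points of $V$, show that the system without feedback conserves $V$, and evaluate $\inp{\nabla V,L\nabla V}$.
The outcome is the identity $\dot V=-\alpha V$.

In this paper, we differentiate the two $p\times p$ matrices $\theta^T\theta$ and $\theta^T\phi$ instead.
Every correction term in the system begins with $\theta(\theta^T\theta)^{-1}$, and multiplication by $\theta^T$ removes this factor.
Apart from the linear decay terms, only skew-symmetric matrices and one commutator remain, and neither kind affects $V$.

Our contributions are twofold.
\begin{itemize}
\item We prove $\dot V=-\alpha V$ \textit{without} the gradient of $V$, the matrix $L$, the factorization, or any of the three lemmas. This is Step 1 below, and it reaches the point at which the original proof ends.
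\item We prove \textit{existence for all forward time} and \textit{exponential decay of the distance} to the tangent bundle, in Steps 2 and 3. Two toy examples show that the Lyapunov identity alone does not settle these points.
\end{itemize}

\section*{Related Work}
The only earlier proof of the theorem that we know is that of \citet{bu2022}.
Our comparison is with their main text. The proofs of their lemmas are in a supplement that we have not consulted.
The system, the function $V$, and the identity $\dot V=-\alpha V$ are all theirs.

\medskip\noindent\textbf{Feedback Stabilization.}
Making a constraint residual obey a stable linear equation is a classical idea \citep{baumgarte1972,ascher1992}, and we read FGD in this spirit.
Feedback Integrators \citep[Theorem 2.1]{chang2016}, on which FGD is modeled, obtain convergence from LaSalle's principle on a compact sublevel set of $V$.
For FGD these sets are unbounded whenever $n\ge2$.
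\citet[Theorem 1]{chang2018} obtains exponential decay of $V$ for the feedback $-\nabla V$, which differs from that of FGD.
The commutator cancellation in our Step 1 is standard. It appears, for a linearized rigid body, in the proof of Proposition 1 of the same paper.

\medskip\noindent\textbf{Landing Flows.}
The closest technique comes from the landing flows of \citet{ablin2022} and \citet{gao2022}.
The latter paper proves convergence to the Stiefel manifold from a closed equation for the Gram matrix (Proposition 6).
It also uses the normalization $\theta\mapsto\theta(\theta^T\theta)^{-1/2}$ and a metric weighted on the right by $(\theta^T\theta)^{-1}$ (Section 4.1).
All three devices have counterparts below.
These flows have no momentum, so they involve neither a second constraint nor an unbounded variable.
Other momentum methods for orthogonality constraints \citep{kong2022,zeng2026} use different dynamics.

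\section*{Preliminaries}
Matrices carry the inner product $\inp{Y,Z}=\tr(Y^TZ)$, with norm $\norm{\cdot}$, and $\dist$ is the resulting Euclidean distance on pairs of matrices.
A square matrix $Y$ is the sum of $\Sym(Y)=\frac12(Y+Y^T)$ and $\Skew(Y)=\frac12(Y-Y^T)$.
Symmetric matrices are orthogonal to skew-symmetric ones.
For $n\ge p$, the tangent bundle of the Stiefel manifold is
\[
T\St(n,p)=\{(\theta,\phi)\in\R^{n\times p}\times\R^{n\times p}:\ \theta^T\theta=I,\ \Sym(\theta^T\phi)=0\}.
\]

We need one textbook fact \citep[Chapter II]{hartman1964}.
A continuous vector field on an open subset of Euclidean space has a trajectory from every initial point, and every trajectory extends to a maximal forward interval $[0,T)$.
If a maximal trajectory stays in a compact subset of the open set, then $T=\infty$.

\section*{Exponential Stability of Feedback Gradient Descent}
Let $S=\{\theta\in\R^{n\times p}:\norm{\theta^T\theta-I}<1\}$ and $W=S\times\R^{n\times p}$.
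Fix positive constants $\alpha,\gamma,\eta,k_1,k_2$ and a loss $\mathcal L$.
Bu and Chang leave the regularity of $\mathcal L$ unstated in their theorem.
We take $\mathcal L$ to be $C^1$ on $S$, so that the vector field below is continuous.

On $W$, write
\[
A=(\theta^T\theta)^{-1},\qquad B=\theta^T\phi,\qquad D=-\gamma\phi-\nabla\mathcal L(\theta),\qquad a=\alpha/4,
\]
and denote the two constraint residuals by
\[
E=\theta^T\theta-I,\qquad H=\Sym(B).
\]
The matrices $A$, $E$, and $H$ are symmetric.
In this notation, the system and the Lyapunov function of \citet{bu2022} are
\begin{equation}\label{eq:fgd}
\begin{aligned}
\dot\theta&=\phi-\theta AH-a\,\theta(I-A),\\
\dot\phi&=\theta A(ABH-\phi^T\phi)+\bigl(D-\theta A\Sym(\theta^TD)\bigr)/\eta-a\,\theta A(B^TA+B),
\end{aligned}
\end{equation}
and
\[
V(\theta,\phi)=\frac{k_1}{4}\norm{E}^2+\frac{k_2}{2}\norm{H}^2.
\]
The function $V$ is defined on all of $\R^{n\times p}\times\R^{n\times p}$, and its zero set is $T\St(n,p)$.
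We now state their theorem, with the convergence made quantitative.

\begin{theorem}\label{thm:main}
Let $0<c<k_1/4$. Then $V^{-1}([0,c])\subset W$.
Every maximal trajectory of \eqref{eq:fgd} with $V_0:=V(\theta(0),\phi(0))\le c$ is defined for all $t\ge0$, remains in $V^{-1}([0,c])$, and satisfies
\begin{align}
V(\theta(t),\phi(t))&=e^{-\alpha t}\,V_0,\label{eq:decay}\\
\dist\bigl((\theta(t),\phi(t)),\,T\St(n,p)\bigr)&\le C\,(1+\norm{\phi(0)})\sqrt{V_0}\;e^{-\alpha t/2},\label{eq:dist}
\end{align}
where $C$ depends neither on $t$ nor on the trajectory.
\end{theorem}

\begin{proof}
If $V\le c$, then $\norm{E}\le r:=2\sqrt{c/k_1}<1$, which gives the inclusion.
Fix a maximal trajectory on $[0,T)$ with $V_0\le c$.

\medskip\noindent\textbf{Step 1: Decay of $V$.}
Since $I-A=AE$, we have $B^TA+B=2H-B^TAE$. Thus \eqref{eq:fgd} reads
\begin{equation}\label{eq:short}
\dot\theta=\phi-\theta A(H+aE),\qquad \dot\phi=D/\eta+\theta A(R-\Sigma),
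\end{equation}
where $R=ABH+aB^TAE-2aH$, and $\Sigma=\phi^T\phi+\Sym(\theta^TD)/\eta$ is symmetric.
The product rule and $\theta^T\theta A=I$ give
\begin{align}
\dot E&=2\Sym(\theta^T\dot\theta)=2\Sym(B-H-aE)=-2aE,\label{eq:E}\\
\dot B&=\phi^T\phi-(H+aE)AB+\theta^TD/\eta+R-\Sigma\nonumber\\
&=-2aH+(ABH-HAB)+\Skew\bigl(\theta^TD/\eta-2aEAB\bigr).\label{eq:B}
\end{align}
The matrix $H$ is orthogonal to the last term of \eqref{eq:B} by symmetry, and to the middle term because $\tr(HABH)=\tr(HHAB)$.
Hence $\inp{H,\dot H}=\inp{H,\dot B}=-2a\norm{H}^2$.
Together with \eqref{eq:E}, this gives $\dot V=-4aV=-\alpha V$.
So \eqref{eq:decay} holds and $V\le c$ on $[0,T)$.

\medskip\noindent\textbf{Step 2: Bounded momentum.}
Below, $C$ denotes positive constants independent of $t$ and of the trajectory.
The set $\{\theta:\norm{E}\le r\}$ is a compact subset of $S$, so $\theta$, $A$, and $\nabla\mathcal L(\theta)$ have norm at most $C$.
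The energy $K=\inp{\phi A,\phi}$ satisfies $(1-r)K\le\norm{\phi}^2\le(1+r)K$.
By \eqref{eq:E}, $\dot A=-A\dot EA=2aAEA$.
Since $\Sigma$ is symmetric, $\inp{ABA,\Sigma}=\inp{AHA,\Sigma}$.
Therefore \eqref{eq:short} gives
\begin{equation}\label{eq:K}
\tfrac12\dot K=\inp{\phi A,D}/\eta+\inp{ABA,R}-\inp{AHA,\Sigma}+a\inp{AEA,\phi^T\phi}.
\end{equation}
For the first term, $\inp{\phi A,D}\le-\gamma K+C\sqrt K\le-\gamma K/2+C$.
Step 1 gives $\norm{E}+\norm{H}\le Ce^{-\alpha t/2}$, and the definitions then give
\[
\norm{B}\le C\sqrt K,\qquad \norm{R}\le Ce^{-\alpha t/2}(1+\sqrt K),\qquad \norm{\Sigma}\le C(1+K).
\]
So each of the other three terms has absolute value at most $Ce^{-\alpha t/2}(1+K)$, and
\[
\dot K\le b(t)K+C,\qquad b(t)=Ce^{-\alpha t/2}-\gamma/\eta.
\]
As $\int_s^t b\le 2C/\alpha-\gamma(t-s)/\eta$ for $0\le s\le t$, an integrating factor yields $K(t)\le e^{2C/\alpha}(K(0)+C\eta/\gamma)$.
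Thus $\norm{\phi(t)}\le C(1+\norm{\phi(0)})$.
The trajectory stays in a compact subset of $W$, so $T=\infty$.

\medskip\noindent\textbf{Step 3: Distance.}
Put $\bar\theta=\theta A^{1/2}$ and $\bar\phi=(\phi-\theta AH)A^{1/2}$.
Then $\bar\theta^T\bar\theta=I$, and $\bar\theta^T\bar\phi=A^{1/2}\Skew(B)A^{1/2}$ is skew-symmetric, so $(\bar\theta,\bar\phi)\in T\St(n,p)$.
Applying $|\sqrt\lambda-1|\le|\lambda-1|$ to the eigenvalues of $A$ gives $\norm{A^{1/2}-I}\le\norm{A-I}=\norm{AE}\le C\norm{E}$.
Consequently,
\[
\norm{\theta-\bar\theta}+\norm{\phi-\bar\phi}\le C(1+\norm{\phi})\norm{E}+C\norm{H}\le C(1+\norm{\phi})\sqrt V,
\]
and Steps 1 and 2 turn this into \eqref{eq:dist}.
\end{proof}

\begin{remark}
The three lemmas of Bu and Chang follow from Step 1.
Write the right side of \eqref{eq:fgd} as $X-\alpha F$, with $X$ and $F$ independent of $\alpha$. Their $L\nabla V$ is our $F$.
The calculation in Step 1 shows that $\inp{\nabla V,X-\alpha F}=-\alpha V$ at every point of $W$ and for every $\alpha>0$.
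Comparing coefficients gives $\inp{\nabla V,X}=0$ and $\inp{\nabla V,F}=V$.
The second identity forces $V=0$ at each critical point of $V$ in $W$. Conversely, the zeros of $V$ are minima and hence critical.
\end{remark}

\begin{remark}
The weight $A$ is what keeps Step 2 short.
The derivative of $\frac12\norm{\phi}^2$ contains the term $-\inp{AB,\phi^T\phi}$, which is cubic in $\phi$ and need not vanish when $H=0$.
With the weight, this term becomes $-\inp{AHA,\phi^T\phi}$, which Step 1 bounds by $Ce^{-\alpha t/2}K$.
\end{remark}

\section*{Toy Examples}
The following examples explain why Steps 2 and 3 are included. The proof does not depend on them.

\medskip\noindent\textbf{Decay of $V$ does not exclude blow-up.}
Step 1 never uses the formula for $D$, so it remains valid if $D$ is replaced by $\eta\norm{\phi}^2\phi$.
Start this modified system on $T\St(n,p)$ with $\phi(0)\ne0$.
Then $E=H=R=0$ along the trajectory, and \eqref{eq:K} becomes $\dot K=2K^2$.
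The trajectory escapes in finite time.

\medskip\noindent\textbf{Small $V$ does not imply small distance.}
For $n=p=2$ and $\epsilon>0$, take
\[
\theta=\begin{bmatrix}1&0\\0&1+\epsilon\end{bmatrix},\qquad
\phi=\frac1{\epsilon^2}\begin{bmatrix}0&-(1+\epsilon)\\1&0\end{bmatrix}.
\]
Here $H=0$ and $V=k_1(2\epsilon+\epsilon^2)^2/4$, which tends to $0$ with $\epsilon$.
A tangent vector to $\St(2,2)$ is an orthogonal matrix times a $2\times2$ skew-symmetric matrix, so its two columns have equal length.
The column lengths of $\phi$ differ by $1/\epsilon$.
Hence the distance from $(\theta,\phi)$ to $T\St(2,2)$ is at least $1/(\sqrt2\,\epsilon)$, which tends to infinity.

\section*{Conclusion and Discussion}
We have proved the stability theorem for FGD by following the constraint residuals directly.
Equations \eqref{eq:E} and \eqref{eq:B} replace the auxiliary matrix and the three lemmas of the original proof, and a weighted kinetic energy controls the unbounded directions of the tangent bundle.
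Like the original theorem, the result concerns the continuous-time system with the exact inverse $(\theta^T\theta)^{-1}$.
For the discrete algorithm with an approximate inverse, the guarantee of Bu and Chang assumes that the momentum is bounded.
We leave open whether a discrete version of \eqref{eq:K} can remove that assumption.

\end{document}
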